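\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{PRalgorithm}{PR Algorithm}

\begin{document}

\title{Averaging the predictive recursion marginal likelihood over orderings of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictive recursion marginal likelihood depends on the order of the data, and one remedy is to average it over $M$ random permutations. We ask what this average estimates and how large $M$ must be. For mixtures of finitely many components, all of them present, the ratio of the average over all $n!$ orderings to a certain Bayesian marginal likelihood tends to one. The prior is the law of the limit reached by the recursion when it is fed its own predictions, and we show that it has a continuous positive density. With weights of order $1/i$, polynomially many permutations recover the full average, and we find the sharp exponent. With weights of order $i^{-\gamma}$, $\gamma<1$, the threshold for $\log M$ is of order $n^{2-2\gamma}$. When $\log M=O(n^{1-\gamma})$ we find the leading term of the complexity penalty. It grows like $n^{1-\gamma}$ and is governed by a chi-square information in place of the dimension. The same expression bounds the penalty from below in nonparametric mixtures.

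\smallskip
\emph{Keywords and phrases.} Exchangeability; importance sampling; local limit theorem; marginal likelihood; martingale; mixture model; Ockham's razor; random permutation.
\end{abstract}

\section{Introduction}

Suppose that $Y_1,\ldots,Y_n$ are treated as an independent sample from
\[ m_{f,\theta}(y)=\int_\U p(y\mid\theta,u)f(u)\,d\mu(u), \]
where the mixing density $f$ and the structural parameter $\theta$ are unknown. For fixed $\theta$, the predictive recursion of Newton et al.\ (1998) estimates $f$ in one pass through the data. For finite $\U$ it goes back to Smith and Makov (1978).

\begin{PRalgorithm}
Given a density $f_0$ and weights $w_i\in(0,1)$, write $m_{i,\theta}=m_{f_i,\theta}$ and set
\[ f_i(u)=(1-w_i)f_{i-1}(u)+w_i\frac{p(Y_i\mid\theta,u)f_{i-1}(u)}{m_{i-1,\theta}(Y_i)},\qquad i=1,\ldots,n. \]
\end{PRalgorithm}

Martin and Tokdar (2011) base inference about $\theta$ on $L_n(\theta)=\prod_{i=1}^n m_{i-1,\theta}(Y_i)$. They derive it as an approximation to a Dirichlet process marginal likelihood, determine $\log L_n$ up to $o(n)$, and suggest that it carries the Bayesian penalty for complexity. Unlike a Bayesian marginal likelihood, it changes when the data are reordered. Writing $L_n^\pi$ for its value under the ordering $\pi$, they propose to use the first of the two averages
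\[ \bar L_{n,M}(\theta)=\frac1M\sum_{k=1}^M L_n^{\pi_k}(\theta),\qquad \bar L_n(\theta)=\frac1{n!}\sum_\pi L_n^\pi(\theta), \]
where $\pi_1,\ldots,\pi_M$ are independent uniform permutations. Their multiple testing example has $M=25$. This raises a question that appears not to have been studied. What is $\bar L_n$, and how many permutations does it take to compute it?

Earlier theory for permutations concerns the estimate $f_n$ (Tokdar et al.\ 2009; Dixit and Martin 2019). Averages of log likelihoods over permutations are used as a practical device by Martin (2013) and Fong et al.\ (2023). The closest work is that of Fortini and Petrone (2020), who study the law $\PP_\theta$ under which $L_n(\theta)$ is the joint density of $Y_1,\ldots,Y_n$. Building on Berti et al.\ (2004), they show that under $\PP_\theta$ the estimates converge to a random limit, whose law we call $\Pi_\theta$. They also show that the shifted sequence $(Y_{k+1},Y_{k+2},\ldots)$ converges in distribution, as $k\to\infty$, to the exchangeable sequence with prior $\Pi_\theta$. This prior is in general not Dirichlet. Their result describes the distant future of data generated by the algorithm. It does not evaluate the likelihood of a whole sample, or apply to independent data from a fixed density.

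We answer the question for finite $\U$ and a true mixing distribution with no zero entries. Theorem~\ref{thm:bayes} shows that $\bar L_n$ is asymptotically equivalent, constant included, to the Bayesian marginal likelihood under $\Pi_\theta$. It follows that an entire sample from $\PP_\theta$, once shuffled, is close in total variation to a sample from that Bayesian model. Theorem~\ref{thm:M} gives the number of permutations required. This is polynomial in $n$ for the Dirichlet weights $1/(i+\alpha)$, but exponential in $n^{2/3}$ for the weights $(i+1)^{-2/3}$ used by Martin and Tokdar. Theorem~\ref{thm:penalty} identifies the much larger penalty that is paid with fewer permutations, and one of its two inequalities holds for general compact $\U$.

Section~\ref{S:urn} gives the exact identity on which the analysis rests. Section~\ref{S:theory} states the theorems and Section~\ref{S:examples} gives two examples. The longer proofs are in the appendices.

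\section{An urn representation of the averaged likelihood}
\label{S:urn}

Let $\U=\{0,\ldots,d\}$ with counting measure, let the kernel be positive, and suppress $\theta$. Identify $f$ with the point $(f(1),\ldots,f(d))$ of the simplex $\FF\subset\mathbb R^d$. For a set $S\subseteq S_0=\{1,\ldots,n\}$ of size $b$, put
\[ Z(S)=\int_\FF\prod_{j\in S}m_f(Y_j)\,df,\qquad W(S)=(b+d)!\,Z(S). \]
Expanding the product and evaluating Dirichlet integrals gives
\begin{equation}\label{eq:W}
W(S)=\sum_{(u_j)\in\U^S}\ \prod_{j\in S}p(Y_j\mid u_j)\prod_{u\in\U}N(u)!,
\end{equation}
where $N(u)$ counts the labels $u_j$ equal to $u$. The terms of \eqref{eq:W}, divided by $W(S)$, form the posterior law of the labels of $S$ under a uniform prior on $f$.

Consider the following experiment, in which the data are fixed. Draw labels for $S_0$ from this posterior and place index $j$ in urn $u_j$. At step $i+1$, choose an urn $U_{i+1}$ according to $f_i$. If it is empty, the experiment \emph{fails} and stops. Otherwise remove a uniformly chosen index $j$ from it, and compute $f_{i+1}$ by predictive recursion with the observation $Y_j$. The experiment \emph{succeeds} if all $n$ indices are removed. Let $\Q$ be its law and $S_i$ the set of indices left after $i$ steps. Let $\A_i$ be the $\sigma$-algebra that records the indices removed, or failure, at steps $1,\ldots,i$. It does not record the labels.

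\begin{proposition}\label{prop:urn}
Given $\A_i$ and no failure so far, the labels of $S_i$ have the posterior law associated with $S_i$, and the next index is $j\in S_i$ with probability
\[ Q_i(j)=m_{f_i}(Y_j)\,W(S_i\setminus j)/W(S_i). \]
Consequently
\begin{equation}\label{eq:identity}
L_n^\pi=W(S_0)\,\Q(\pi),\qquad \bar L_n=\frac{(n+d)!}{n!}\,Z(S_0)\,\Q(\mathrm{success}).
\end{equation}
\end{proposition}

\begin{proof}
Assume the claim about the labels at step $i$. Given the labels, $j$ is removed with probability $f_i(u_j)/N(u_j)$. The joint probability of the labels and of $j$ is therefore $f_i(u_j)p(Y_j\mid u_j)/W(S_i)$ times the term of $W(S_i\setminus j)$ indexed by the other labels. This gives $Q_i(j)$ and the claim at step $i+1$. The product of the $Q_i$ telescopes, and $W(\emptyset)=1$.
\end{proof}

The proof also shows that $f_{i+1}=(1-w_{i+1})f_i+w_{i+1}\Q(U_{i+1}=\cdot\mid\A_{i+1})$. We use this formula at a failing step too, and freeze all processes afterwards. Then $f_i$ is an exact martingale under $\Q$, although the data are sampled without replacement. By \eqref{eq:identity}, evaluating $\bar L_n$ amounts to finding the probability that this martingale calls on each urn exactly as often as its size allows.

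\section{Asymptotic theory}
\label{S:theory}

\subsection{Notation and preliminaries}

The initial guess $f_0$ is taken to be free of $\theta$.

\begin{assumption}\label{as:w}
The weights are $w_i=\omega(i+\alpha)^{-\gamma}\in(0,1)$, where $\omega>0$, $\alpha\ge0$ and $1/2<\gamma\le1$.
\end{assumption}

\begin{assumption}\label{as:model}
The spaces $\Theta$ and $\U$ are compact metric, and $p(y\mid\theta,u)$ is positive and continuous in $(\theta,u)$. The data are independent with density $m(y)=\int p(y\mid\theta^\star,u)\,dF^\star(u)$, and $F^\star$ is the only probability measure that represents $m$ in this way. Moreover,
\[ \sup_{u,u'}\int\{p(y\mid\theta^\star,u)/p(y\mid\theta^\star,u')\}^2m(y)\,dy<\infty. \]
\end{assumption}

\begin{assumption}\label{as:finite}
The set $\U$ is $\{0,\ldots,d\}$ with $d\ge1$. All entries of $f_0$, and of the mass function $f^\star$ of $F^\star$, are positive.
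\end{assumption}

The moment bound is Assumption~5 of Martin and Tokdar (2011), needed here only at $\theta^\star$. Under Assumption~\ref{as:finite}, uniqueness of $F^\star$ is equivalent to linear independence of the $d+1$ components. We use one earlier result on the algorithm. Under Assumptions~\ref{as:w}--\ref{as:finite}, the Kullback--Leibler divergence of $m_{n,\theta^\star}$ from $m$ tends to zero almost surely (Martin and Tokdar 2009; 2011, Theorem~1). Hence, at $\theta^\star$,
\begin{equation}\label{eq:consistency}
f_n\to f^\star\quad\text{almost surely}.
\end{equation}

Write $a_n=\sum_{i\le n}w_i$ and $\ell_{0n}=\sum_{i\le n}\log m(Y_i)$. Let $U\sim F^\star$ and, given $U$, let $Y$ and $Y'$ be independent draws from $p(\cdot\mid\theta^\star,U)$. The operator $\varphi\mapsto\E\{\varphi(Y')\mid Y\}$ on mean zero functions in $L_2(m)$ is nonnegative and of trace class. Its nonzero eigenvalues $\lambda_k\in(0,1]$ are the squared canonical correlations of $U$ and $Y$. Their sum is the chi-square information
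\[ \tau=\sum_k\lambda_k=\iint\frac{p(y\mid\theta^\star,u)^2}{m(y)}\,dy\,dF^\star(u)-1. \]
Under Assumption~\ref{as:finite} there are exactly $d$ of them.

Under $\PP_\theta$, the observation $Y_i$ has conditional density $m_{i-1,\theta}$. For finite $\U$, the sequence $f_i$ is then a bounded martingale, and $\Pi_\theta$ is the law of its limit. The corresponding Bayesian marginal likelihood is
\[ L_n^\Pi(\theta)=\int\prod_{j=1}^n m_{f,\theta}(Y_j)\,d\Pi_\theta(f). \]

\subsection{Main results}

The first theorem identifies the average over all orderings.

\begin{theorem}\label{thm:bayes}
Suppose Assumptions~\ref{as:w}--\ref{as:finite} hold.
\begin{enumerate}
\item[(a)] The prior $\Pi_{\theta^\star}$ is carried by the interior of $\FF$, where it has a continuous and strictly positive Lebesgue density $\nu$.
\item[(b)] With probability one, for every sequence $\theta_n\to\theta^\star$,
\[ \bar L_n(\theta_n)\sim L_n^\Pi(\theta_n)\sim\nu(f^\star)\int_\FF\prod_{j=1}^n m_{f,\theta_n}(Y_j)\,df, \]
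where $\sim$ means that the ratio tends to one.
\item[(c)] Draw $n$ observations from $\PP_{\theta^\star}$ and permute them uniformly at random. The total variation distance between their law and that of $n$ observations from the exchangeable model with prior $\Pi_{\theta^\star}$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~1 and~2.
\end{proof}

Part (b) applies at any consistent estimator of $\theta$. With Laplace's method it gives
\begin{equation}\label{eq:bic}
\log\bar L_n(\theta^\star)=\ell_{0n}-\tfrac d2\log n+O_P(1),
\end{equation}
so the full average pays the penalty of Schwarz (1978), whatever the weights. The cost of computing it by sampling, however, depends strongly on the weights. From now on $M=M_n$.

\begin{theorem}\label{thm:M}
Under Assumptions~\ref{as:w}--\ref{as:finite}, the ratio $\bar L_{n,M}(\theta^\star)/\bar L_n(\theta^\star)$ has the following limits in probability.
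\begin{enumerate}
\item[(a)] Let $\gamma=1$ and $\kappa=\frac12\sum_{k=1}^d(1-\omega\lambda_k)^2$. The limit is one if $\liminf\log M/\log n>\kappa$, and zero if $\limsup\log M/\log n<\kappa$.
\item[(b)] Let $\gamma<1$. The limit is one if $\log M/n^{2-2\gamma}\to\infty$, and zero if $\log M/n^{2-2\gamma}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~3.
\end{proof}

For the Dirichlet weights $\omega=1$, so $\kappa<d/2$ and $n^{d/2}$ permutations always suffice. For $\gamma<1$ no polynomial number does. The next result says what is computed instead.

\begin{theorem}\label{thm:penalty}
Suppose Assumptions~\ref{as:w} and~\ref{as:model} hold, $\gamma<1$, and $\log M/a_n\to\beta\in[0,\infty)$. Then
\[ \log\bar L_{n,M}(\theta^\star)\le\ell_{0n}-\tfrac14\bigl(\sqrt{\tau+\beta}-\sqrt\beta\,\bigr)^2a_n+o_P(a_n). \]
If Assumption~\ref{as:finite} also holds, then this is an equality.
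\end{theorem}

\begin{proof}
See Appendix~4.
\end{proof}

In a finite mixture, therefore, a single ordering pays a penalty $\tau a_n/4$, and polynomially many orderings leave this leading term unchanged. Averaging on the log scale never removes it. Appendix~4 shows that the inequality with $\beta=0$ holds for $M^{-1}\sum_k\log L_n^{\pi_k}(\theta^\star)$, however large $M$ is.

\section{Examples}
\label{S:examples}

\subsection{Density estimation}

Martin and Tokdar (2011, Section~4.1) take a Gaussian kernel, $\U=[0,1]$ and $w_i=(i+1)^{-2/3}$. Assumptions~\ref{as:w} and~\ref{as:model} hold for bandwidths in a compact subset of $(0,\infty)$. Here $a_n\sim3n^{1/3}$, and $\tau>0$ unless $F^\star$ is a point mass. At the true bandwidth and for any polynomial $M$, Theorem~\ref{thm:penalty} gives
\[ \log\bar L_{n,M}\le\ell_{0n}-\{3\tau/4+o_P(1)\}n^{1/3}. \]
The Dirichlet process log marginal likelihood falls short of $\ell_{0n}$ by at most a power of $\log n$, by the prior mass bounds of Ghosal and van der Vaart (2001). The gap between the two log marginal likelihoods is thus at least of order $n^{1/3}$.

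\subsection{Choosing between two correct models}

Let $m$ be uniform on three points. One model has the two components $(3,2,1)/6$ and $(1,2,3)/6$. Another has three components, the cyclic shifts of $(4,3,3)/10$. Both contain $m$, with equal mixing proportions, and their values of $\tau$ are $1/6$ and $1/50$. Take $w_i=(i+1)^{-2/3}$. For any polynomial $M$, the log ratio of the averaged likelihoods favors the larger model by $\{0.11+o_P(1)\}n^{1/3}$. By \eqref{eq:bic}, the log ratio of the full averages favors the smaller model by $\frac12\log n+O_P(1)$. The amount of averaging decides which model is selected in the limit.

\section{Discussion}

In finite mixtures, the predictive recursion marginal likelihood has an asymptotically exact Bayesian meaning once it is fully symmetrized. For $\gamma<1$ that meaning is carried by rare orderings. In the orderings that dominate $\bar L_n$, the estimate stays at a distance of order $i^{1/2-\gamma}$ from the best fit to the remaining data, for $i\le n/2$. In a typical ordering the distance is only of order $i^{-\gamma/2}$. The sum of the squares of the larger distances accounts for the threshold $n^{2-2\gamma}$.

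Apart from the inequality in Theorem~\ref{thm:penalty}, the results require finite $\U$ and an interior $f^\star$. We have not proved them for continuous mixtures, or for grids with unused points. In the latter case some urns can be empty early in the experiment, and the argument breaks down. The size of the penalty when $\log M$ lies between the orders $n^{1-\gamma}$ and $n^{2-2\gamma}$ is also left open.

\appendix

\section*{Appendix 1: Estimates for the urn experiment}

Assumptions~\ref{as:w}--\ref{as:finite} are in force. The experiment depends on $Y_j$ only through the vector $\{p(Y_j\mid\theta,u)\}_u$, normalized to have sum one. By the uniform strong law, for almost every data sequence and every $\theta_n\to\theta^\star$, the empirical law of these vectors at $\theta_n$ converges weakly to their population law at $\theta^\star$. Fix such data and such $\theta_n$, and let $n$ be large. Constants $c,C>0$ do not depend on $n$ or on the step. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, and so is an event with such a probability. The $N(0,V)$ density is $\phi_V$.

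Let $s(y,f)\in\mathbb R^d$ have entries $\{p(y\mid u)-p(y\mid0)\}/m_f(y)$. Put $D(f)=\operatorname{diag}(f)-ff^\top$ and $I(f)=\int ss^\top m_f\,dy$. Then
\[ m_g(y)/m_f(y)=1+(g-f)^\top s(y,f),\qquad f_{i+1}-f_i=w_{i+1}D(f_i)s(y,f_i), \]
where in the second formula $y$ is the observation used. The vector $D(f)s(y,f)$ is bounded, and it is Lipschitz in $f$ on interior compact sets, uniformly in $y$. The operator of Section~3.1 has range spanned by the entries of $s(\cdot,f^\star)$, and it acts on their coefficients by $D(f^\star)I(f^\star)$. This matrix therefore has eigenvalues $\lambda_1,\ldots,\lambda_d$.

By strong concavity, the maximum likelihood estimate $\hat f$ converges to $f^\star$. The vectors $s_j=s(Y_j,\hat f)$ are bounded and sum to zero. Write $D=D(\hat f)$ and $I=n^{-1}\sum_js_js_j^\top$. These converge to the positive definite matrices $D(f^\star)$ and $I(f^\star)$.

Fix $0<\delta<\min(\gamma-1/2,1/14)$, with $3\delta<1-\gamma$ if $\gamma<1$. Put
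\[ \eps=n^{-\delta},\qquad b_0=\lceil n^{3\delta}\rceil,\qquad n_0=n-b_0. \]
Call a set $S$ of size $b$ \emph{regular} if $b\ge b_0$ and
\[ \Bigl|b^{-1}\sum_{j\in S}s_j\Bigr|+\Bigl\|b^{-1}\sum_{j\in S}s_js_j^\top-I\Bigr\|\le\eps. \]

\begin{lemma}\label{lem:laplace}
Let $S$ be a regular set, or a regular set with one element removed. The posterior density $\prod_{j\in S}m_f(Y_j)/Z(S)$ has mean $g=\hat f+O(\eps)$ and covariance $b^{-1}\{I^{-1}+O(\eps)\}$. For each fixed $K>0$ it equals $\phi_{I^{-1}/b}(f-g)\{1+O(\eps\log^2n)\}$ on the ball $|f-g|\le Kb^{-1/2}\log n$, and its mass outside this ball is negligible.
\end{lemma}

\begin{proof}
Up to a constant, the log density is $\sum_{j\in S}\log\{1+(f-\hat f)^\top s_j\}$. Its Hessian is at most $-cb\,\Id$ on $\FF$, and its gradient at $\hat f$ is $O(b\eps)$. So its mode is $\tilde f=\hat f+O(\eps)$. Within $O(\eps)$ of $\hat f$ the Hessian is $-b\{I+O(\eps)\}$. In the variable $x=b^{1/2}(f-\tilde f)$, the density divided by its maximum is thus $\exp\{-x^\top Ix/2+O(\eps|x|^2)\}$ for $|x|\le n^{\delta/2}$, and at most $e^{-c|x|^2}$ everywhere. Integration gives all the claims.
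\end{proof}

From now on $b=n-i$. Let $N_i\in\mathbb Z^d$ list the sizes of urns $1,\ldots,d$ after $i$ steps, and let $g_i$ be the posterior mean for $S_i$. Define
\[ X_i=n^{-1}\{bf_i-\E(N_i\mid\A_i)\},\qquad z_i=nX_i/b. \]
The formula for a Dirichlet mean gives $\E(N_i\mid\A_i)+(1,\ldots,1)^\top=(b+d+1)g_i$. Hence $z_i=f_i-g_i+O(1/b)$. Also define
\begin{align*}
B_l&=(1-l/n)w_lD+n^{-1}I^{-1}, & \Sigma_i&=\sum_{l=i+1}^nB_lIB_l,\\
\eta_l&=(1-l/n)w_l+n^{-1}, & \sigma_i^2&=\sum_{l=i+1}^n\eta_l^2,
\end{align*}
and $r_i=1/(i+1)+1/b$. The eigenvalues of $\Sigma_i$ are of order $\sigma_i^2$. This is of order $(i+1)^{1-2\gamma}$ for $i\le n/2$, and of order $(b^3w_n^2+b)/n^2$ for $i>n/2$. Therefore
\begin{equation}\label{eq:orders}
\frac{\eta_{i+1}^2}{\sigma_i^2}\asymp r_i,\qquad \sigma_i\ge\frac c{i+1},\qquad \Bigl(\frac{n\sigma_i}b\Bigr)^2\asymp\frac bn(i+1)^{1-2\gamma}+\frac1b.
\end{equation}

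\begin{lemma}\label{lem:step}
Condition on $\A_i$, with no failure so far and $S_i$ regular. Let $\Delta_i(j)$ be the value of $X_{i+1}-X_i$ when $j$ is removed.
\begin{enumerate}
\item[(a)] Failure at the next step is negligible, and so is the event $|N_i-\E(N_i\mid\A_i)|>Kb^{1/2}\log n$, for each fixed $K>0$.
\item[(b)] $\sum_jQ_i(j)\Delta_i(j)$ is negligible.
\item[(c)] $bQ_i(j)=1+z_i^\top s_j+O(\eps|z_i|+1/b)$.
\item[(d)] $\Delta_i(j)=B_{i+1}s_j+O\{\eta_{i+1}(|z_i|+\eps)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The labels of $S_i$ can be generated by drawing $f$ from the posterior and then labelling independently, with probabilities $f(u)p(Y_j\mid u)/m_f(Y_j)$. These are Lipschitz in $f$ near $\hat f$. Lemma~\ref{lem:laplace} and Hoeffding's inequality give the concentration in (a). All $d+1$ urns have expected size at least $cb$, so an empty urn is negligible.

At a failing step, let the size of the chosen urn become $-1$. Then $\E(N_{i+1}-N_i\mid\A_i)=-f_i$. Since $f_i$ is a martingale, so is $X_i$. It is bounded, so (b) follows from (a).

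Let $g^-$ and $V^-$ be the posterior mean and covariance for $S_i\setminus j$. Linearity of $m_f$ gives the exact relations
\[ Z(S_i)/Z(S_i\setminus j)=m_{g^-}(Y_j),\qquad g_i-g^-=V^-s(Y_j,g^-). \]
Consequently $Q_i(j)=m_{f_i}(Y_j)/\{(b+d)m_{g^-}(Y_j)\}$, and Lemma~\ref{lem:laplace} yields (c). Finally,
\[ n\Delta_i(j)=(b-1)(f_{i+1}-f_i)+(b+d)(g_i-g^-)-(f_i-g_i). \]
The three terms are $(b-1)w_{i+1}\{Ds_j+O(|z_i|+\eps)\}$, $I^{-1}s_j+O(\eps)$ and $O(|z_i|+1/b)$. This proves (d).
\end{proof}

Since $z_i$ is a function of the indices removed, it is defined under any rule for ordering the data.

\begin{lemma}\label{lem:regular}
Suppose that, whenever $S_i$ is regular, each $j\in S_i$ is removed next with probability $b^{-1}\{1+O(|z_i|+1/b)\}$. Then it is a negligible event that, for some $l\le n_0$, the set $S_l$ is irregular while $\sum_{i<l}|z_i|/(n-i)\le\eps/\log n$.
\end{lemma}

\begin{proof}
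Stop at the first irregular set. Let $\psi_j$ be an entry of $s_j$ or $s_js_j^\top$, and let $\bar\psi$ be its average over $S_i$. Removing $j$ changes this average by $(\bar\psi-\psi_j)/(b-1)$. The change is $O(1/b)$ and sums to zero over $j$, so its conditional mean is $O(|z_i|/b+b^{-2})$. On the stated event these means add up to $o(\eps)$. By Azuma's inequality, the martingale part exceeds a fixed multiple of $\eps$ with probability at most $C\exp(-c\eps^2b_0)$.
\end{proof}

Let $\zeta$ be the first $i$ at which the experiment has failed, or $S_i$ is irregular, or $|X_i|>\sigma_i\log n$. By \eqref{eq:orders},
\[ \sum_{i<\zeta}|z_i|/b=O\{(n^{1/2-\gamma}+b_0^{-1/2})\log n\}. \]
Lemmas~\ref{lem:step} and~\ref{lem:regular} therefore show that, outside a negligible event,
\begin{equation}\label{eq:exit}
\zeta\le n_0\quad\text{implies that $S_\zeta$ is regular and }|X_\zeta|>\sigma_\zeta\log n.
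\end{equation}
Put $\Phi_i=\phi_{\Sigma_i}(X_i)1\{i<\zeta\}$.

\begin{lemma}\label{lem:end}
The probability $\Q(\mathrm{success},\ \zeta\le n_0)$ is negligible. On $\{\zeta>n_0\}$, each ordering of $S_{n_0}$ has probability $\{1+O(\eps\log^2n)\}\Phi_{n_0}/(b_0!\,n^d)$ given $\A_{n_0}$.
\end{lemma}

\begin{proof}
Let $e(u)$ be the vertex of $\FF$ that corresponds to $u$. Success implies $N_i=\sum_{l>i}e(U_l)$, and hence
\[ N_i-bf_i=\sum_{l>i}\{e(U_l)-f_{l-1}\}+\sum_{l>i}(n-l)(f_l-f_{l-1}). \]
Stopped at failure, the first sum is a martingale for the filtration that also records the labels, and the second is a martingale for $(\A_l)$. Both have increments $O(n\eta_l)$. Apply Azuma's inequality to each, and use Lemma~\ref{lem:step}(a) with $n\sigma_i\ge b^{1/2}$. It follows that success, with $S_i$ regular and $|X_i|>\sigma_i\log n$, is negligible. A union bound over $i$ and \eqref{eq:exit} prove the first claim.

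Now let $\zeta>n_0$ and $b=b_0$. By \eqref{eq:orders}, $|z_{n_0}|\le Cb^{-1/2}\log n$. In any ordering of $S_{n_0}$ the estimate moves by $O(bw_n)$, and $b^2w_n=O(\eps)$. By Proposition~\ref{prop:urn} and Lemma~\ref{lem:laplace}, the ordering has probability
\[ \frac{1+O(\eps)}{(b+d)!}\,\frac{\prod_{j\in S_{n_0}}m_{f_{n_0}}(Y_j)}{Z(S_{n_0})}=\frac{1+O(\eps\log^2n)}{b!\,b^d}\,\phi_{I^{-1}/b}(z_{n_0}). \]
The second claim follows by rescaling, because $\Sigma_{n_0}=bn^{-2}\{I^{-1}+O(\eps)\}$.
\end{proof}

The next lemma compares $X_i$ with a Gaussian walk whose covariance is frozen at the target. This is the idea of the parametrix method; see Konakov and Mammen (2000) for Markov chains.

\begin{lemma}\label{lem:gauss}
Let $l\le n_0$, and let $V$ be a nonrandom symmetric matrix with $K^{-1}\Sigma_l\le V\le K\Sigma_l$. For $i\le l$ put $\Psi_i=\phi_{V+\Sigma_i-\Sigma_l}(X_i)1\{i<\zeta\}$. Then, with $C$ depending on $K$,
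\[ \E\Psi_i\le C,\qquad \sum_{k=i}^{l-1}\E\bigl|\E(\Psi_{k+1}\mid\A_k)-\Psi_k\bigr|\le C(i+1)^{-\delta/2}. \]
\end{lemma}

\begin{proof}
Let $i<\min(l,\zeta)$, $A=V+\Sigma_{i+1}-\Sigma_l$ and $\Gamma=B_{i+1}IB_{i+1}$. The eigenvalues of $A$ are of order $\sigma_i^2$. We claim that, with $e_i=Cr_i(i+1)^{-\delta}\log^3(i+2)$,
\begin{equation}\label{eq:onestep}
\Bigl|\sum_jQ_i(j)\phi_A\{X_i+\Delta_i(j)\}-\phi_{A+\Gamma}(X_i)\Bigr|\le
\begin{cases}e_i\,\phi_{A+\Gamma}(X_i), & |X_i|\le\sigma_i\log(i+2),\\ e_i, & \text{otherwise.}\end{cases}
\end{equation}
In the first case, \eqref{eq:orders} gives $|z_i|\le C(i+1)^{-\delta}$. By Lemma~\ref{lem:step}, the increment $\Delta$ is $O(\eta_{i+1})$, its mean is negligible, and its second moment is $\Gamma+O\{\eta_{i+1}^2(i+1)^{-\delta}\}$. Now
\[ \phi_A(X_i+\Delta)/\phi_A(X_i)=\exp(-X_i^\top A^{-1}\Delta-\Delta^\top A^{-1}\Delta/2), \]
and the exponent is $O\{r_i^{1/2}\log(i+2)\}$. Since $r_i^{1/2}\le C(i+1)^{-\delta}$, Taylor's theorem shows that this ratio has mean
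\[ 1+\tfrac12\tr\{(A^{-1}X_iX_i^\top A^{-1}-A^{-1})\Gamma\}+O(e_i). \]
The ratio $\phi_{A+\Gamma}(X_i)/\phi_A(X_i)$ has the same expansion and is bounded away from zero. This proves the first case. In the second case both terms are at most $C\sigma_i^{-d}\exp\{-c\log^2(i+2)\}$, which is $O(e_i)$ by \eqref{eq:orders}.

All the Gaussian densities are $O(n^d)$. By \eqref{eq:exit}, inserting the indicator of $\{i+1<\zeta\}$ therefore has a negligible expected effect. Finally, $\Psi_0\le C$ and $\sum_{k=i}^{n_0}e_k\le C(i+1)^{-\delta/2}$. Iterating \eqref{eq:onestep} gives the first assertion, and summing it gives the second.
\end{proof}

Taking $l=n_0$ and $V=\Sigma_{n_0}$, and using Lemma~\ref{lem:end}, we obtain
\begin{equation}\label{eq:llt}
\E\bigl|n^d\,\Q(\mathrm{success}\mid\A_i)-\Phi_i\bigr|\le C(i+1)^{-\delta/2},\qquad i\le n_0.
\end{equation}

\section*{Appendix 2: Proof of Theorem~\ref{thm:bayes}}

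\emph{Part (a).} Put $t_i=\sum_{l>i}w_l^2$ and $G(f)=D(f)I(f)D(f)$, with the kernel evaluated at $\theta$. Let $f$ range over an interior compact set and $\theta$ over a small neighborhood of $\theta^\star$. Then $G(f)$ is uniformly positive definite. Under $\PP_\theta$, the process $f_i-f$ is a martingale. Its next increment is $O(w_{i+1})$ and has covariance $w_{i+1}^2\{G(f)+O(|f_i-f|)\}$. The proof of \eqref{eq:onestep} applies, with $\sigma_i^2=t_i$ and $r_i=1/(i+1)$. It shows that $\Xi_i=\phi_{t_iG(f)}(f_i-f)$ satisfies
\begin{equation}\label{eq:Xi}
|\E(\Xi_{i+1}\mid Y_1,\ldots,Y_i)-\Xi_i|\le e_i(1+\Xi_i),\qquad \textstyle\sum_ie_i<\infty.
\end{equation}
Hence $\nu_i(f,\theta)=\E\,\Xi_i$ converges uniformly to a limit $\nu(f,\theta)$. Each $\nu_i$ is jointly continuous, by Scheff\'e's theorem, and so is the limit. If $\psi$ is continuous with compact support in the interior of $\FF$, then $\int\psi(f)\phi_{t_iG(f)}(x-f)\,df\to\psi(x)$ uniformly in $x$. It follows that $\int\psi(f)\nu(f,\theta)\,df=\int\psi\,d\Pi_\theta$. So $\nu(\cdot,\theta)$ is the density of $\Pi_\theta$ on the interior.

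Now take $\theta=\theta^\star$. We have $f_i(u)/f_{i-1}(u)=1+w_i(R_i-1)$, where $R_i=p(Y_i\mid u)/m_{i-1}(Y_i)$ has conditional mean one. Its conditional second moment is at most $\max_{u'}\int p(y\mid u)^2/p(y\mid u')\,dy$. This is finite by Assumption~\ref{as:model}, because $p(y\mid u')\le m(y)/f^\star(u')$. Thus $\sum w_i(R_i-1)$ and $\sum w_i^2(R_i-1)^2$ converge almost surely, and $f_i(u)$ has a positive limit. So the boundary has no mass.

It remains to prove positivity. Any interior point satisfies the assumptions made on $f^\star$, so we take $f=f^\star$. If $i$ is large, \eqref{eq:Xi} gives $\E(\Xi_l\mid Y_1,\ldots,Y_i)\ge1/2$ on $\{\Xi_i\ge1\}$ for all $l\ge i$. Since $w_i^2/t_i\to0$ and $t_i\to0$, it suffices to find arbitrarily large $i$ for which $\PP_{\theta^\star}(|f_i-f^\star|\le Cw_i)>0$.

On finitely many observations, $\PP_{\theta^\star}$ is equivalent to independent sampling from $m$. By \eqref{eq:consistency}, at any sufficiently late time $f_i$ lies in a given small ball about $f^\star$ with positive probability. Within this ball, the projection of $(f_{i+1}-f_i)/w_{i+1}$ on any unit vector is bounded and centered, with variance bounded away from zero. With positive conditional probability, therefore,
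\[ |f_{i+1}-f^\star|^2\le|f_i-f^\star|^2-2cw_{i+1}|f_i-f^\star|+2w_{i+1}^2. \]
As long as the distance exceeds $2w_{i+1}/c$, such a step reduces it by at least $cw_{i+1}/2$. Because $\sum w_i=\infty$, a bounded number of such steps brings the distance down to $Cw_i$. So $\nu=\nu(\cdot,\theta^\star)$ is positive.

\emph{Part (b).} Fix $i$ and let $n\to\infty$ in the urn experiment. Then $X_i=f_i-f^\star+o(1)$ and $\Sigma_i\to t_iG(f^\star)$. At each step $l<i$, Lemma~\ref{lem:step}(c) gives $nQ_l(j)=m_{f_l}(Y_j)/m_{f^\star}(Y_j)+o(1)$. By the weak convergence of the empirical law, the law of $f_i$ under $\Q$ converges to its law under $\PP_{\theta^\star}$. Hence $\E\Phi_i\to\nu_i(f^\star,\theta^\star)$. Letting $i\to\infty$ in \eqref{eq:llt} yields
\[ n^d\,\Q(\mathrm{success})\to\nu(f^\star), \]
and \eqref{eq:identity} gives $\bar L_n(\theta_n)\sim\nu(f^\star)Z(S_0)$. Outside any fixed ball about $f^\star$, the likelihood is at most $e^{-cn}Z(S_0)$. Joint continuity of $\nu(f,\theta)$ then gives $L_n^\Pi(\theta_n)\sim\nu(f^\star)Z(S_0)$.

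\emph{Part (c).} The two laws have densities $\bar L_n(\theta^\star)$ and $L_n^\Pi(\theta^\star)$. Part (b) holds for every interior $f^\star$. By (a), the ratio of these densities thus tends to one almost surely under the exchangeable law. The total variation distance is the expectation of $(1-\bar L_n/L_n^\Pi)_+$ under that law, so it tends to zero. \qed

\section*{Appendix 3: Proof of Theorem~\ref{thm:M}}

Keep the data fixed, with $\theta_n=\theta^\star$. Let $\Un$ be the uniform law on permutations and $\Q^*=\Q(\cdot\mid\mathrm{success})$. By \eqref{eq:identity},
\[ d\Q^*/d\Un=L_n^\pi/\bar L_n=:e^{\Lambda}. \]
The ratio in the theorem is the average of $M$ independent copies of $e^\Lambda$ under $\Un$. We use the truncation argument of Chatterjee and Diaconis (2018). Under $\Un$, the variable $e^\Lambda1\{\Lambda\le x\}$ has mean $\Q^*(\Lambda\le x)$ and variance at most $e^x$, while $\Un(\Lambda>x)\le e^{-x}$. The ratio therefore tends to one if $\Q^*(\Lambda\le x_n)\to1$ and $\log M-x_n\to\infty$. It tends to zero if $\Q^*(\Lambda\le x_n)\to0$ and $\log M-x_n\to-\infty$.

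Put $A_n=\sum_{i\le n}i^{1-2\gamma}$. It suffices to show that, in $\Q^*$-probability, $\Lambda/A_n$ tends to $\kappa$ if $\gamma=1$, and is bounded away from zero and infinity if $\gamma<1$.

\emph{Step 1: the conditioned process.} Let $\xi_i=\Sigma_i^{-1/2}X_i$. For a fixed large $i_0$, let $\mathcal E$ be the event that $\zeta>n_0$ and $|X_i|\le\sigma_i\log(i+2)$ for all $i_0\le i\le n_0$. By \eqref{eq:llt}, the density of $\Q^*$ with respect to $\Q$ on $\A_i$ is within $C(i+1)^{-\delta/2}$ in $L_1(\Q)$ of $\Phi_i/\{n^d\Q(\mathrm{success})\}$. The denominator has a positive limit. We deduce three facts.

(i) $\Q^*(\mathcal E^c)\le Ci_0^{-\delta/2}$. Indeed, at the first $i\ge i_0$ with $|X_i|>\sigma_i\log(i+2)$ we have $\Phi_i\le Ci^de^{-c\log^2i}\le Ci_0^{-\delta/2}$. By Lemma~\ref{lem:gauss}, the increments of $\Phi$ after this time contribute at most $Ci_0^{-\delta/2}$ to $\E(\Phi_{n_0};\mathcal E^c)$.

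(ii) $\E^*(|\xi_i|^4;\mathcal E)\le C$ for $i_0\le i\le n_0$. This follows from Lemma~\ref{lem:gauss} with $V=2\Sigma_i$, since $|\xi_i|^4\phi_{\Sigma_i}(X_i)\le C\phi_{2\Sigma_i}(X_i)$. The $L_1$ error contributes $O(i^{-\delta/2}\log^4i)$.

(iii) If $i\to\infty$, $l\le n_0$ and $\sigma_l/\sigma_i\to0$, then under $\Q^*$ the matrix $\xi_l\xi_l^\top$ is asymptotically independent of $\A_i$. Its limit law is that of $\xi\xi^\top$, with $\xi$ standard normal. To see this, fix a nonnegative definite $H$ and take $V=\Sigma_l^{1/2}(\Id+H)^{-1}\Sigma_l^{1/2}$ in Lemma~\ref{lem:gauss}. Then
\[ \Psi_l=\det(\Id+H)^{1/2}\exp(-\xi_l^\top H\xi_l/2)\,\Phi_l. \]
Since $|\phi_{V+\Sigma_i-\Sigma_l}-\phi_{\Sigma_i}|\le o(1)\phi_{2\Sigma_i}$, that lemma gives $\E|\E(\Psi_l\mid\A_i)-\Phi_i|\to0$. Thus
\[ \E^*\{\exp(-\xi_l^\top H\xi_l/2)\mid\A_i\}\to\det(\Id+H)^{-1/2} \]
in mean, and the continuity theorem for Laplace transforms applies. Letting $i$ grow slowly shows that the convergence in law holds whenever $l\to\infty$.

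\emph{Step 2: an expansion of $\Lambda$.} Put
\[ \rho_i(j)=bQ_i(j)\,\phi_{\Sigma_{i+1}}\{X_i+\Delta_i(j)\}/\phi_{\Sigma_i}(X_i). \]
We have $e^\Lambda=n!\,\Q(\pi)/\Q(\mathrm{success})$. Lemma~\ref{lem:end} and telescoping show that, on $\mathcal E$,
\[ \Lambda=\sum_{i_0\le i<n_0}\log\rho_i\{\pi(i+1)\}+O(1), \]
where the bound on the remainder depends on $i_0$. Define
\[ H_i=\{(n/b)\Sigma_i-B_{i+1}\}\Sigma_i^{-1/2},\qquad v_i=H_i\xi_i,\qquad k_i^2=(i+1)^{1-2\gamma}+1/b. \]
By \eqref{eq:orders}, $\|H_i\|\le Ck_i$. Also $\sum_ik_i^2=O(A_n)$.

Call step $i\in[i_0,n_0)$ good if $i<\zeta$ and $|X_i|\le\sigma_i\log(i+2)$. At a good step, Lemma~\ref{lem:step} and a first order expansion of the Gaussian ratio give
\begin{equation}\label{eq:rho}
\rho_i(j)=1+v_i^\top s_j+O(i^{-\delta/2}k_i).
\end{equation}
By \eqref{eq:onestep}, the average of $\rho_i(j)$ over $S_i$ is $1+O(e_i)$. Let $\G$ be the law that chooses $j$ with probability proportional to $\rho_i(j)$ at good steps, and follows $\Q$ otherwise. It is a discrete analogue of the guided bridges of Delyon and Hu (2006). On $\mathcal E$, the densities on $\A_{n_0}$ satisfy $d\G/d\Q\ge c\Phi_{n_0}/\Phi_{i_0}$ and $d\Q^*/d\Q\le C\Phi_{n_0}$. So $\Q^*\le C(i_0)\,\G$ there.

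Under $\G$, at a good step, \eqref{eq:rho} shows that $\log\rho_i$ has conditional mean $\frac12v_i^\top Iv_i+O(i^{-\delta/3}k_i^2)$ and conditional variance $O(|v_i|^2+k_i^2)$. The errors in the means add up to $o(A_n)$. For fixed $K$, Chebyshev's inequality for the stopped martingale bounds by $O(A_n^{-1/2})$ the $\G$-probability that $\sum|v_i|^2\le KA_n$ while the martingale part exceeds $A_n^{3/4}$ in size. This bound transfers to $\Q^*$ on $\mathcal E$, where $\sum|v_i|^2=O_P(A_n)$ by (ii). Hence, under $\Q^*$ and on $\mathcal E$,
\begin{equation}\label{eq:Lambda}
\Lambda=\tfrac12\sum_{i_0\le i<n_0}v_i^\top Iv_i+o_P(A_n).
\end{equation}
By (i), the restriction to $\mathcal E$ is removed by letting $i_0\to\infty$ after $n\to\infty$.

\emph{Step 3: the case $\gamma<1$.} We already have $\Lambda=O_P(A_n)$. For $n/3\le i\le n/2$, the eigenvalues of $(n/b)\Sigma_i^{1/2}$ are of order $n^{1/2-\gamma}$, whereas $\|B_{i+1}\Sigma_i^{-1/2}\|=O(n^{-1/2})$. So $v_i^\top Iv_i\ge cn^{1-2\gamma}|\xi_i|^2$ in this range. By (iii) and Markov's inequality, at least half of these $i$ have $|\xi_i|>x$, with probability at least $1-2\Pr(|\xi|\le x)-o(1)$. The sum in \eqref{eq:Lambda} is then at least $cx^2A_n$. Letting $x\to0$ proves (b).

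\emph{Step 4: the case $\gamma=1$.} For $l>i\ge n/2$ we have $nB_l=I^{-1}+O(b/n)$. This gives $(n/b)\Sigma_i-B_{i+1}=O(b/n^2)$ and $\|H_i\|^2=O(b/n^2)$. Hence $\|H_i\|^2\le C/i$ throughout, and by (ii) the variables $i\,v_i^\top Iv_i$ have bounded second moments on $\mathcal E$. In particular, indices outside $[\log n,n/\log n]$ contribute $O_P(\log\log n)$ to \eqref{eq:Lambda}.

Uniformly inside this range, $iB_{i+1}=\omega D+o(1)$ and $i\Sigma_i=\omega^2DID+o(1)$. So $iH_i^\top IH_i$ converges to a matrix with trace
\[ \tr\bigl[\{\omega I(f^\star)D(f^\star)-\Id\}^2\bigr]=2\kappa. \]
By (iii), the variables $i\,v_i^\top Iv_i$ have a common limit law with mean $2\kappa$, and those with indices $i$ and $l\ge i\log n$ are asymptotically independent. The remaining pairs carry a vanishing fraction of the weights $1/(il)$. Truncation and Chebyshev's inequality give $\sum_iv_i^\top Iv_i=\{2\kappa+o_P(1)\}\log n$. This proves (a). \qed

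\section*{Appendix 4: Proof of Theorem~\ref{thm:penalty}}

We combine a fractional moment bound with a count of unusually large terms, as is usual for sums of the random energy type (Derrida 1981). The parameter is $\theta^\star$ throughout. If $\tau=0$, the inequality follows from Markov's inequality, so let $\tau>0$. Let $q_\beta\in(0,1]$ solve $(1-q)^2\tau/(4q)=\beta$. Then $\tau q_\beta=(\sqrt{\tau+\beta}-\sqrt\beta)^2$.

\emph{Upper bound.} Here the data are random and $\U$ is general. Fix $q\in(0,1)$, put $t=1-q^2$, and let $0<\kappa'<q(1-q)\tau/2$. Choose $J$ so that $\kappa''=\frac12q(1-q)\sum_{k\le J}\lambda_k$ exceeds $\kappa'$. Let $\varphi=(\varphi_1,\ldots,\varphi_J)$ be corresponding orthonormal eigenfunctions, and put $\psi(u)=\int\varphi(y)p(y\mid u)\,dy$.

By Jensen's inequality and Assumption~\ref{as:model}, $\int p(y\mid u)^2/m(y)\,dy$ is bounded in $u$, so $\psi$ is bounded. Then $\varphi_k=\lambda_k^{-1}\E\{\psi_k(U)\mid Y\}$ is bounded, and $\psi$ is continuous by Scheff\'e's theorem. For a probability measure $F$ on $\U$, with mixture $m_F$, put
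\[ R=\frac{m_F}m,\qquad x_F=\int\psi\,dF=\int\varphi\,(R-1)\,m\,dy,\qquad v_F(y)=\frac{\int\psi(u)p(y\mid u)\,dF(u)}{m_F(y)}-x_F. \]
A step of the recursion with weight $w$ adds $wv_F(y)$ to $x_F$. Also $\int v_FRm\,dy=0$ and $v_{F^\star}=(\lambda_k\varphi_k)_k$.

Consider the operator on functions of $\xi\in\mathbb R^J$ given by
\[ \mathcal Lh=\sum_{k\le J}\bigl\{\tfrac12\lambda_k^2\partial_k^2h-(1-t)\lambda_k\xi_k\partial_kh\bigr\}-\tfrac12t(1-t)|\xi|^2h. \]
Differentiation shows that $h_0(\xi)=\exp\{-q(1-q)\sum_k\xi_k^2/(2\lambda_k)\}$ satisfies $\mathcal Lh_0=-\kappa''h_0$. Put $h=h_0+c_0$ with $c_0>0$. Where $t(1-t)|\xi|^2\ge2\kappa''$ we have $\mathcal Lh\le-\kappa''h$. On the remaining ball $h_0$ is bounded below. So, for small $c_0$, $\mathcal Lh<-\kappa'h$ everywhere. We claim that, for all small $w$ and all $F$,
\begin{equation}\label{eq:super}
\int R^t\,h(\xi+w^{1/2}v_F)\,m\,dy\le(1-\kappa'w)h(\xi),\qquad \xi=w^{-1/2}x_F.
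\end{equation}

Put $\Omega=\int(tR+1-t-R^t)\,m\,dy$, which is at least $c\int(R^{1/2}-1)^2m\,dy$. By Taylor's theorem, the left side of \eqref{eq:super} minus $h(\xi)$ is
\begin{equation}\label{eq:taylor}
-\Omega h(\xi)+w^{1/2}\nabla h(\xi)^\top\!\!\int(R^t-R)v_F\,m\,dy+\frac w2\int R^tv_F^\top\nabla^2h(\xi)v_F\,m\,dy+O(w^{3/2}).
\end{equation}
Since $|R^t-R|\le|R-1|$, this is at most $-c_0\Omega+C(w\Omega)^{1/2}+Cw$. If \eqref{eq:super} fails along a sequence with $w\to0$, then $\Omega=O(w)$ along it. Hence $m_F\to m$ in $L_1$. By compactness and uniqueness, $F\to F^\star$ weakly, and so $v_F\to v_{F^\star}$ pointwise and boundedly.

The set where $|R-1|>w^{1/4}$ contributes $O(w^{3/4})$ to $\int|R-1|m\,dy$. Let $\chi$ equal $w^{-1/2}(R-1)$ off this set and zero on it. Then $\chi$ is bounded in $L_2(m)$, and $\xi=\int\chi\varphi m\,dy+o(1)$ is bounded. Expanding $R^t$ about one and using Bessel's inequality gives
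\[ \Omega/w\ge\tfrac12t(1-t)|\xi|^2+o(1),\qquad w^{-1/2}\int(R^t-R)v_F\,m\,dy=-(1-t)(\lambda_k\xi_k)_k+o(1). \]
Also $\int R^tv_Fv_F^\top m\,dy\to\operatorname{diag}(\lambda_k^2)$. So \eqref{eq:taylor} is at most $w\{\mathcal Lh(\xi)+o(1)\}$. As $\xi$ is bounded and $\mathcal Lh<-\kappa'h$, this is a contradiction, and \eqref{eq:super} holds.

The weights decrease, and $h$ decreases along rays and lies between two positive constants. Iterating \eqref{eq:super}, and using $\int R^tm\,dy\le1$ at the finitely many early steps, gives
\begin{equation}\label{eq:frac}
\E(L_ne^{-\ell_{0n}})^t\le Ce^{-\kappa'a_n}.
\end{equation}
Each permuted sample has the same law as the original one, and $x\mapsto x^t$ is subadditive. Therefore $\E(\bar L_{n,M}e^{-\ell_{0n}})^t\le CM^{1-t}e^{-\kappa'a_n}$. By Markov's inequality, and since $\kappa'$ was arbitrary,
\[ \frac{\log\bar L_{n,M}-\ell_{0n}}{a_n}\le\frac{q^2\beta-q(1-q)\tau/2}{1-q^2}+o_P(1). \]
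As $q\to q_\beta$, the constant on the right tends to $-\tau q_\beta/4$, which proves the upper bound. The geometric mean of the $L_n^{\pi_k}$ satisfies \eqref{eq:frac} for every $M$, by H\"older's inequality. This proves the remark that follows the theorem.

\emph{Lower bound.} Return to the setting of Appendix~1, with the data fixed. Fix $q\in(0,1]$, a small $\rho>0$ and a large $i_0$. Constants in the terms $O(\rho)$ below may depend on $q$ but not on $i_0$. Put $n_1=n-\lceil n/\log n\rceil$. Let $\zeta'$ be the first $i\ge i_0$ at which $S_i$ is irregular, or $|z_i|>\rho$, or both $i\ge n_1$ and $|z_i|>1/\log n$.

For regular $S_i$, normalize $Q_i$ to have sum one, which is a negligible change, and put $y_i(j)=bQ_i(j)-1$. Let $\T$ be the law on permutations that removes $j$ with probability
\[ b^{-1}\{1+(1-q_i)y_i(j)\}, \]
where $q_i=q$ for $i_0\le i<\min(n_1,\zeta')$. At all other steps $q_i=1$, so the choice is uniform.

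Let $i_0\le i<\min(n_0,\zeta')$, and write $w=w_{i+1}$ and $\bar w=w+1/b$. By Lemma~\ref{lem:step}(b), the conditional mean of $\Delta_i$ under $\T$ is $-q_ib^{-1}\sum_jy_i(j)\Delta_i(j)$, up to a negligible error. Since $z_{i+1}-z_i=(z_i+n\Delta_i)/(b-1)$, parts (c) and (d) of that lemma give
\begin{align*}
z_{i+1}-z_i&=wDs_j+O\{w(|z_i|+\eps)+1/b\},\\
\E_\T(z_{i+1}-z_i\mid\A_i)&=-q_iwDIz_i+\frac{1-q_i}{b-1}z_i+O\{\bar w(|z_i|^2+\eps|z_i|+1/b)\}.
\end{align*}
Put $V_i=z_i^\top D^{-1}z_i$. For $i<n_1$ we have $1/b=o(w)$. As $\tr(DI)\to\tau$, it follows that, for large $n$,
\begin{equation}\label{eq:V}
\E_\T(V_{i+1}-V_i\mid\A_i)=-\{2q+O(\rho)\}\,w\,z_i^\top Iz_i+\{\tau+O(\rho)\}w^2.
\end{equation}
For $i\ge n_1$ we have $q_i=1$ and $|z_i|\le1/\log n$. In both ranges, therefore,
\begin{equation}\label{eq:V2}
\E_\T(V_{i+1}\mid\A_i)\le\{1-cw+C/(b\log n)\}V_i+C\bar w^2.
\end{equation}
The sum of the terms $1/(b\log n)$ is bounded. Since $\gamma<1$, iterating \eqref{eq:V2} gives
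\begin{equation}\label{eq:V3}
\E_\T(V_i;\ i\le\zeta')\le C(i_0)\,(w_i+1/b).
\end{equation}

We next bound the probability that $\zeta'\le n_0$. By \eqref{eq:V2} and the maximal inequality for nonnegative supermartingales, the probability given $\A_{i_0}$ of stopping with $|z_i|>\rho$ is at most
\[ C\rho^{-2}\Bigl(V_{i_0}+\sum_{i>i_0}w_i^2+1/b_0\Bigr). \]
The first $i_0$ draws are uniform, so in the limit they are an independent sample. By \eqref{eq:consistency}, this bound tends to zero in probability as $n\to\infty$ and then $i_0\to\infty$. The same inequality started at $n_1$, together with \eqref{eq:V3}, shows that the threshold $1/\log n$ is crossed with vanishing probability. Finally, \eqref{eq:V3} gives
\[ \E_\T\sum_{i<\zeta'}|z_i|/b=O(n^{-\gamma/2}\log n+b_0^{-1/2})=o(\eps/\log n), \]
so Lemma~\ref{lem:regular} rules out irregular sets. Thus $\liminf_n\T(\zeta'>n_0)\to1$ as $i_0\to\infty$. We work on the event $\zeta'>n_0$.

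By summation by parts and \eqref{eq:V3}, $\sum_{i_0\le i<n_1}(V_{i+1}-V_i)/w_{i+1}=O_P(\log n)$. The martingale part of this sum has increments $O(|z_i|+w)$, so it is $O_P(a_n^{1/2})$. Now \eqref{eq:V} and \eqref{eq:V3} give
\[ \sum_{i_0\le i<n_1}z_i^\top Iz_i=\Bigl\{\frac\tau{2q}+O(\rho)+o_P(1)\Bigr\}a_n,\qquad \sum_{n_1\le i<n_0}|z_i|^2=o_P(a_n). \]
Over $j\in S_i$, the numbers $y_i(j)$ are $O(\rho)$, their average is zero, and their mean square is $\{1+o(1)\}z_i^\top Iz_i+O(1/b)$. Write $y_i$ for the value at the chosen index. Expanding the logarithms to second order, and bounding the martingale parts by $O_P(a_n^{1/2})$ as before, we obtain
\begin{align*}
\log\frac{d\T}{d\Un}&=\Bigl\{\frac{(1-q)^2\tau}{4q}+O(\rho)+o_P(1)\Bigr\}a_n,\\
\sum_{i_0\le i<n_0}\log(1+y_i)&=\Bigl\{\frac{(1-2q)\tau}{4q}+O(\rho)+o_P(1)\Bigr\}a_n.
\end{align*}

By \eqref{eq:identity}, $L_n^\pi=\{(n+d)!/n!\}Z(S_0)\prod_{i<n}bQ_i\{\pi(i+1)\}$, with the original $Q_i$. The proof of Lemma~\ref{lem:laplace} gives $Z(S_0)\ge cn^{-d/2}e^{\ell_{0n}}$. The first $i_0$ factors in the product are bounded below. The last $b_0$ factors have product at least $e^{-Cb_0}$, because $f_i$ stays in an interior compact set during those steps. Since $b_0=o(a_n)$, there is a set $\mathcal S$ of permutations, with $\T(\mathcal S)$ close to one, on which
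\[ \log L_n^\pi-\ell_{0n}\ge\Bigl\{\frac{(1-2q)\tau}{4q}-C\rho\Bigr\}a_n,\qquad \log\frac{d\T}{d\Un}\le\Bigl\{\frac{(1-q)^2\tau}{4q}+C\rho\Bigr\}a_n. \]

If $\beta>0$, take $q>q_\beta$ and $\rho$ small. The second inequality gives $M\,\Un(\mathcal S)\to\infty$, so some $\pi_k$ lies in $\mathcal S$ with probability tending to one. If $\beta=0$, take $q=1$. Then $\T=\Un$, and $\pi_1\in\mathcal S$ with probability as close to one as desired. In both cases $\bar L_{n,M}\ge L_n^{\pi_k}/M$. Letting $\rho\to0$ and $q\to q_\beta$ yields
\[ \frac{\log\bar L_{n,M}-\ell_{0n}}{a_n}\ge\frac{(1-2q_\beta)\tau}{4q_\beta}-\beta+o_P(1)=-\frac{\tau q_\beta}4+o_P(1), \]
which completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Berti, P., Pratelli, L., and Rigo, P. (2004), ``Limit theorems for a class of identically distributed random variables,'' \textit{Ann. Probab.}, 32, 2029--2052.
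\item Chatterjee, S. and Diaconis, P. (2018), ``The sample size required in importance sampling,'' \textit{Ann. Appl. Probab.}, 28, 1099--1135.
\item Delyon, B. and Hu, Y. (2006), ``Simulation of conditioned diffusion and application to parameter estimation,'' \textit{Stochastic Process. Appl.}, 116, 1660--1675.
\item Derrida, B. (1981), ``Random-energy model: an exactly solvable model of disordered systems,'' \textit{Phys. Rev. B}, 24, 2613--2626.
\item Dixit, V. and Martin, R. (2019), ``Permutation-based uncertainty quantification about a mixing distribution,'' arXiv:1906.05349.
\item Fong, E., Holmes, C., and Walker, S. G. (2023), ``Martingale posterior distributions,'' \textit{J. R. Stat. Soc. Ser. B}, 85, 1357--1391.
\item Fortini, S. and Petrone, S. (2020), ``Quasi-Bayes properties of a procedure for sequential learning in mixture models,'' \textit{J. R. Stat. Soc. Ser. B}, 82, 1087--1114.
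\item Ghosal, S. and van der Vaart, A. W. (2001), ``Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities,'' \textit{Ann. Statist.}, 29, 1233--1263.
\item Konakov, V. and Mammen, E. (2000), ``Local limit theorems for transition densities of Markov chains converging to diffusions,'' \textit{Probab. Theory Related Fields}, 117, 551--587.
\item Martin, R. (2013), ``An approximate Bayesian marginal likelihood approach for estimating finite mixtures,'' \textit{Comm. Statist. Simulation Comput.}, 42; arXiv:1106.4432.
\item Martin, R. and Tokdar, S. T. (2009), ``Asymptotic properties of predictive recursion: robustness and rate of convergence,'' \textit{Electron. J. Stat.}, 3, 1455--1472.
\item Martin, R. and Tokdar, S. T. (2011), ``Semiparametric inference in mixture models with predictive recursion marginal likelihood,'' \textit{Biometrika}, 98, 567--582; arXiv:1106.3352.
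\item Newton, M. A., Quintana, F. A., and Zhang, Y. (1998), ``Nonparametric Bayes methods using predictive updating,'' in \textit{Practical Nonparametric and Semiparametric Bayesian Statistics}, New York: Springer, pp. 45--61.
\item Schwarz, G. (1978), ``Estimating the dimension of a model,'' \textit{Ann. Statist.}, 6, 461--464.
\item Smith, A. F. M. and Makov, U. E. (1978), ``A quasi-Bayes sequential procedure for mixtures,'' \textit{J. R. Stat. Soc. Ser. B}, 40, 106--112.
\item Tokdar, S. T., Martin, R., and Ghosh, J. K. (2009), ``Consistency of a recursive estimate of mixing distributions,'' \textit{Ann. Statist.}, 37, 2502--2522.
\end{list}

\end{document}
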